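# THE DIMENSION OF SPARSE OPTIMAL CONTROLS FOR HÖLDER CONTINUOUS TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure norms are used as control costs because they lead to controls with small support. We determine how small this support is for the Poisson equation in a bounded planar domain that is convex or of class $C^{1,1}$. If the target is Hölder continuous with exponent $s\in(0,1)$ and the optimal control is not zero, its support has packing dimension at least $s$. Equality holds for almost every such target in the sense of prevalence, and the support is then a Cantor set. The lower bound fails for the Hausdorff dimension. It is proved by a nodal domain argument for the predual problem. The upper bound follows from Gaussian integration by parts and has a counterpart in three dimensions.

## 1. Introduction

We consider the optimal control problem

$$
\begin{cases}\ \min\limits_{u\in\mathcal M(\Omega)}\ \dfrac12\|y-z\|_{L^2}^2+\alpha\|u\|_{\mathcal M}\\[4pt] \ \text{s.t. } -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\end{cases}\tag{$\mathcal P$}
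$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain that is convex or of class $C^{1,1}$, $\alpha>0$ is fixed, and $z\in L^2(\Omega)$.

Clason and Kunisch [5] showed that ($\mathcal P$) has a unique solution $u^*$, which is supported in the active set of a box constrained predual problem. This sparsity is the reason for using such costs, for instance in actuator placement (cf. [4, 20]). The optimality conditions do not say whether the support consists of points, of curves, or of something else. Pieper and Vexler [16] proved that bounded targets give $u^*\in H^{-1}(\Omega)$. This excludes point sources, but in the plane it gives no positive bound on the dimension. The predual problem is a biharmonic obstacle problem. For smooth obstacles, solutions are known to be $C^{1,1}$ [7], and $C^2$ in the plane [3]. Flat free boundaries for the zero obstacle are studied in [1]. We are not aware of a result that relates the size of the support to the smoothness of the target.

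We show that for $n=2$ and $0<s<1$, the Hölder exponent of the target determines the dimension of the control in the following sense.

- For **every** $z\in C^{0,s}(\overline\Omega)$, each nonempty relatively open part of $\operatorname{supp}u^*$ has packing dimension at least $s$ (Theorem 4.2).
- For **almost every** $z\in C^{0,s}(\overline\Omega)$, each such part has packing and upper Minkowski dimension exactly $s$. The same holds almost surely for fractional Gaussian targets with Hurst index $s$ (Theorem 4.5).
- For **some** $z\in C^{0,s}(\overline\Omega)$, the support is nonempty and has Hausdorff dimension zero (Proposition 5.2).

A nonzero optimal control for a typical Hölder target thus contains no point sources, no line sources and no distributed part. For $n=3$, we prove only the upper bound, which is $1+s$.

For the lower bound, we blow up discs of radius $r$ in which the control has mass much larger than $r^s$, and show that all limits are one-dimensional measures. The main step excludes critical zeros for a family of harmonic functions built from the predual solution. The use of critical zeros to control a Jacobian goes back to the Radó–Kneser and Lewy theorems (cf. [6]). We combine it with the Denjoy–Carleman–Ahlfors inequality and with Makarov's theorem on harmonic measure.

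The upper bound adapts Stein's formula for the degrees of freedom of an estimator, used for finitely many data in [13, 17]. A one-dimensional precedent for the result is the dimension of the set where integrated (fractional) Brownian motion plus a parabola touches its convex minorant [14, 19].

The rest of this section collects the results we use. Section 2 sets up the local problem and its rescalings, and Section 3 describes their limits. The dimension bounds are proved in Section 4, and Section 5 contains two examples.

### 1.1. Notations and background

We write $B(x,r)$ for open balls, $B_r=B(0,r)$, and $2B$ for the ball concentric with $B$ of twice the radius. The trace-free part of a matrix $N$ is $N^\circ$, and $|N|$ is its Frobenius norm. In the plane, $\Phi(x)=\frac1{8\pi}|x|^2\log|x|$ satisfies $\Delta\Phi=\frac1{2\pi}(\log|x|+1)$ and $\Delta^2\Phi=\delta_0$.

#### 1.1.1. *Dimensions*

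The Hausdorff, packing and upper Minkowski dimensions satisfy $\dim_H\le\dim_P\le\overline{\dim}_M$. Here $\dim_PE$ is the infimum of $\sup_i\overline{\dim}_ME_i$ over all countable covers of $E$ by compact sets $E_i$ (cf. [12]).

We call a Radon measure $\nu\ge0$ *one-dimensional* if it vanishes on sets of Hausdorff dimension less than one and is carried by a set of Hausdorff dimension one. By the density theorems [12, Thm. 6.9], such a measure satisfies, for $s<1<\gamma$ and $\nu$-almost every $x$,

$$
\lim_{t\to0}t^{-s}\nu(B(x,t))=0,\qquad \limsup_{t\to0}t^{-\gamma}\nu(B(x,t))=\infty. \tag{1.1}
$$

The second relation only requires that $\nu$ be carried by a set of Hausdorff dimension less than $\gamma$.

#### 1.1.2. *Potential theory in the plane*

**(F1)** If the restriction of the logarithmic potential of a compactly supported measure $\mu\ge0$ to $\operatorname{supp}\mu$ is continuous at a point, then so is the potential itself [18, Thm. 3.1.3].

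**(F2)** If $g\ge0$ is locally a difference of continuous subharmonic functions, then the restriction of the measure $\Delta g$ to $\{g=0\}$ is nonnegative. This is Kato's inequality [2] applied to $-g$.

**(F3)** The harmonic measure of a simply connected domain in the Riemann sphere with more than one boundary point is one-dimensional (Makarov [11]; see [8, Chap. VIII]).

**(F4)** Let $f_1,\dots,f_4\ge0$ be continuous and subharmonic near $\overline B_R$, with pairwise disjoint sets $\{f_l>0\}$. With an absolute constant $c_*>0$,

$$
\prod_{l=1}^4\max_{\overline B_R}f_l\ \ge\ c_*\Big(\frac Rr\Big)^8\prod_{l=1}^4\max_{\overline B_r}f_l\qquad(0<r\le R).
$$

This is the Denjoy–Carleman–Ahlfors inequality (cf. [9, Chap. 8]). It follows from the Carleman–Tsuji estimate, since the angular measures $\theta_l$ of the four sets on a circle satisfy $\sum_l\pi/\theta_l\ge8$.

#### 1.1.3. *Gaussian measures and prevalence*

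A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure [15].

A subset of a Banach space $X$ is *prevalent* if it contains a Borel set $G$ for which there is a Radon probability measure giving full measure to every translate of $G$ [10]. A property holds for *almost every* element of $X$ if it holds on a prevalent set.

## 2. Optimality conditions and rescaling

By [5, Thm. 2.4], after changing the sign of the predual variable, a control $u^*$ with state $y^*$ is optimal if and only if there is $p^*\in\mathcal W:=H^2(\Omega)\cap H_0^1(\Omega)$ with

$$
-\Delta p^*=z-y^*,\qquad |p^*|\le\alpha,\qquad \int_\Omega p^*\,du^*=\alpha\|u^*\|_{\mathcal M}. \tag{2.1}
$$

The positive and negative parts of $u^*$ are therefore supported in $\{p^*=\alpha\}$ and $\{p^*=-\alpha\}$. Moreover, $z-y^*$ is the $L^2$-projection of $z$ onto the closed convex set $\{-\Delta p:p\in\mathcal W,\ |p|\le\alpha\}$.

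### 2.1. The local obstacle problem

From here until the end of Section 4.1, let $n=2$, $0<s<1$, and

$$
\tau=\frac{1-s}8,\qquad\gamma=1+\tau .
$$

We fix $x_*\in\operatorname{supp}u^*$ and assume that $z$ is of class $C^{0,s}$ near $x_*$. Replacing $z$ by $-z$ if necessary, we have $p^*(x_*)=\alpha$. Choose $r_*$ so small that $p^*>0$ and $z\in C^{0,s}$ on $B(x_*,4r_*)\subset\subset\Omega$. Let $\mu\ge0$ be the restriction of $u^*$ to this disc, and set $w=\alpha-p^*$. In the disc,

$$
w=\Phi*\mu+\psi\ge0,\qquad w=0\ \text{ on }\operatorname{supp}\mu. \tag{2.2}
$$

Since $\Delta\psi-z$ is harmonic, $\psi\in C^{2,s}_{\rm loc}$.

The next result is essentially due to Caffarelli and Friedman [3]. We include a proof of the local form that we need.

**Lemma 2.1.** *Let $\mu\ge0$ be a finite measure with compact support, and let (2.2) hold in an open disc with $\psi\in C^2$. In this disc, $\mu$ has no atoms, $w$ is of class $C^2$, and*

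$$
\nabla w=0,\qquad\Delta w=\sqrt2\,|(D^2w)^\circ|\qquad\text{on }\operatorname{supp}\mu. \tag{2.3}
$$

*Proof.* The function $w$ is $C^1$, so $\nabla w=0$ at its zeros. Define $U=\Delta\Phi*\mu+\Delta\psi$ pointwise, and let $x\in\operatorname{supp}\mu$. The means $U_t$ of $U$ over $B(x,t)$ converge to $U(x)\in[-\infty,\infty)$. The mean of $w$ over $\partial B(x,r)$ equals $\frac12\int_0^rtU_t\,dt$ and is nonnegative. Hence $U(x)\ge0$. In particular $\log|x-\cdot|\in L^1(\mu)$, and $\mu$ has no atoms.

The kernel $(D^2\Phi)^\circ$ is bounded and continuous off the origin. Therefore $N:=(D^2w)^\circ$ is continuous. For $|h|\le1$, the second order Taylor remainder of $\Phi$ at $x-\eta$ is bounded by $C|h|^2(1+|\log|x-\eta||)$. Dominated convergence gives

$$
w(x+h)=\tfrac12h\cdot\big(\tfrac12U(x)I+N(x)\big)h+o(|h|^2).
$$

The matrix is positive semidefinite. It is also singular, because $x$ is not isolated in $\operatorname{supp}\mu$. Thus $U=\sqrt2|N|$ on $\operatorname{supp}\mu$, and (F1) shows that $U$ is continuous. $\square$

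### 2.2. Admissible discs

We call $B=B(x,r)$ *admissible* if $x\in\operatorname{supp}\mu$, $2B\subset B(x_*,2r_*)$, and

$$
\mu(B(x,R))\le4(R/r)^\gamma\mu(B)\quad\text{for all }R\ge r, \tag{2.4}
$$

$$
\operatorname{supp}\mu\cap\{\eta:r/4<|\eta-x|<2r\}\ne\emptyset. \tag{2.5}
$$

Such discs are found as follows.

**Lemma 2.2.** *Let $\nu\ge0$ be a Radon measure with $\nu(\{x\})=0$. Assume that $\phi(t)=t^{-\gamma}\nu(B(x,t))$ is bounded for $t\ge1$ and unbounded as $t\to0$. Then there are radii $t\to0$ with $\phi(t)\to\infty$ such that*

$$
\nu(B(x,R))\le2^\gamma(R/t)^\gamma\nu(B(x,t))\ \ (R\ge t),\qquad\nu\big(B(x,t)\setminus B(x,t/2)\big)>0. \tag{2.6}
$$

*Proof.* Call a dyadic radius $t$ a record if $\phi(t)\ge\phi(t')$ for all dyadic $t'\ge t$. There are records with $\phi(t)$ arbitrarily large, and every record satisfies the first inequality. If the second one fails, then $t/2$ is a record with the same mass. Since $\nu(\{x\})=0$, this can happen only finitely many times in a row. $\square$

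### 2.3. Rescaling

Consider admissible discs $B(x_j,r_j)$ whose masses $M_j=\mu(B(x_j,r_j))$ satisfy

$$
\varepsilon_j:=r_j^s/M_j\to0. \tag{2.7}
$$

Then $R_j:=r_*/r_j\to\infty$. Set

$$
\mu_j(E)=\frac{\mu(x_j+r_jE)}{M_j},\qquad w_j(x)=\frac{w(x_j+r_jx)}{M_jr_j^2}\quad(x\in B_{R_j}).
$$

We pass to subsequences without relabeling. By (2.4), $\mu_j(B_R)\le4R^\gamma$ for $R\ge1$. Hence $\mu_j$ converges vaguely to a measure $\nu$ with the same bound and with $\nu(\overline B_1)\ge1$. We call $\nu$ a *blow-up limit*.

Let $\chi$ be a continuous radial cutoff, equal to $0$ on $B_1$ and to $1$ outside $B_2$. Let $T(\cdot,\eta)$ be the cubic Taylor polynomial of $\Phi(\cdot-\eta)$ at $0$, and put

$$
K(x,\eta)=\Phi(x-\eta)-\chi(\eta)T(x,\eta),\qquad W_j=\int K(\cdot,\eta)\,d\mu_j(\eta),\qquad W=\int K(\cdot,\eta)\,d\nu(\eta).
$$

Let $R\ge1$ and $|x|\le R$. For $|\eta|\ge2R$ and $i\le3$, we have $|D_x^iK|\le CR^{4-i}|\eta|^{-2}$. For $|\eta|\le2R$,

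$$
|D_x^iK|\le CR^{2-i}\log(2R)+CR^{3-i}(1+|\eta|)^{-1}
$$

holds pointwise if $i\le1$, and in the mean over $B_R$ if $i=2$. Integration in $\eta$ yields

$$
\sup_{B_R}|W_j|+R\sup_{B_R}|\nabla W_j|+\int_{B_R}|D^2W_j|\,dx\le CR^{3+2\tau}. \tag{2.8}
$$

The map $\eta\mapsto K(\cdot,\eta)$ is continuous into $C^1(\overline B_R)\cap W^{3,1}(B_R)$, and the tails of the integrals are uniformly small. Thus $W_j\to W$ in $C^1_{\rm loc}\cap W^{3,1}_{\rm loc}$.

Expanding $\psi$ to second order at $x_j$, we obtain

$$
w_j=W_j+P_j+\zeta_j,\qquad|D^i\zeta_j(x)|\le C\varepsilon_j|x|^{2+s-i}\quad(i\le2), \tag{2.9}
$$

with polynomials $P_j$ of degree at most three. Finally, Lemma 2.1 and (2.7) give

$$
w_j(0)=0,\qquad\nabla w_j(0)=0,\qquad|D^2w_j|\le C/M_j\le CR_j^s\quad\text{on }B_{R_j}. \tag{2.10}
$$

## 3. Structure of the blow-up limits

We show that every blow-up limit is one-dimensional. Unbounded sequences $P_j$ lead to a problem on a line (Sect. 3.1). Bounded sequences are treated in Sections 3.2 and 3.3.

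### 3.1. Limits carried by a line

**Lemma 3.1.** *Assume that $\nu$ is supported on a line $\ell$. Assume also that, for a polynomial $q$ of degree at most three, the function $h=W|_\ell+q$ is nonnegative and vanishes on $\operatorname{supp}\nu$. Then $\nu$ is absolutely continuous with respect to length.*

*Proof.* Identify $\ell$ with $\mathbb R$. We have $h\in C^1$. Locally, $h''$ is the sum of a smooth function and $\frac1{4\pi}\int_I\log|\cdot-t|\,d\nu(t)$, where $I$ is a bounded interval. Near an atom, $h''$ would be negative, which is impossible at a minimum of $h$. So $\nu$ has no atoms.

Suppose that $(a,b)$ is a bounded component of $\mathbb R\setminus\operatorname{supp}\nu$. On it,

$$
h''''(x)=-\frac1{4\pi}\int\frac{d\nu(t)}{(x-t)^2}<0 .
$$

Since $h\ge0$ and $h=h'=0$ at $a$ and $b$, there are points arbitrarily close to either endpoint where $h''\ge0$. Strict concavity gives $h''>0$ on $(a,b)$, contradicting $h'(a)=h'(b)$.

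Hence $\operatorname{supp}\nu$ is an interval, and $h''=0$ in its interior. Convolution with $\log|x|$ on the line is an elliptic operator with symbol $-\pi/|\xi|$. Therefore $\nu$ has a smooth density there. $\square$

**Proposition 3.2.** *If $(P_j)$ is unbounded, then $\nu$ satisfies the assumptions of Lemma 3.1.*

*Proof.* By (2.8)–(2.10), the affine part of $P_j$ is bounded. Let $a_j$ and $b_j$ be the norms of its quadratic and cubic parts. From $w_j\ge0$ and the oddness of the cubic part,

$$
b_jR^3\le C(a_jR^2+R^{3+2\tau})\qquad(1\le R\le R_j).
$$

Taking $R=1$, we may assume $a_j\to\infty$. By (2.10), $a_j\le CR_j^s$. We can therefore take $R=a_j^{2/3}$, which gives $b_j\le Ca_j^{1/3}$.

It follows that $w_j/a_j$ converges locally uniformly to a quadratic form $Q\ge0$ with $Q\neq0$. It vanishes on $\operatorname{supp}\nu$. By (2.5), it also vanishes at a limit $\eta_*\ne0$ of points of $\operatorname{supp}\mu_j$. Thus $Q$ has rank one. After a convergent sequence of rotations, the quadratic part of $P_j$ is diagonal, its $x_2^2$-coefficient is at least $ca_j$, and $\{Q=0\}$ is the $x_1$-axis.

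Put $h_j=w_j(\cdot,0)\ge0$. On bounded sets,

$$
w_j(x_1,x_2)\ge h_j(x_1)+ca_jx_2^2-C(1+b_j)|x_2|\ge h_j(x_1)-Ca_j^{-1/3}.
$$

Hence $h_j(x_1)\to0$ uniformly for $(x_1,x_2)$ in bounded parts of $\operatorname{supp}\mu_j$.

The polynomials $P_j(\cdot,0)$ are bounded. Otherwise, a normalized subsequence would converge to a nonzero, nonnegative polynomial of degree at most three vanishing at both $0$ and $\eta_*$. So $h_j$ converges locally uniformly to a function $h$ with the required properties. $\square$

### 3.2. Exclusion of critical zeros

Assume now that $P_j\to P$. Then $v=W+P$ satisfies

$$
v\ge0,\qquad\Delta^2v=\nu\ \text{ in }\mathbb R^2,\qquad v=0\ \text{ on }\operatorname{supp}\nu,
$$

and Lemma 2.1 applies to $v$ in every disc. We write $U=\Delta v$.

**Lemma 3.3.** *We have $U\ge0$ in $\mathbb R^2$.*

*Proof.* On $B_R$, let $d=R^2-|x|^2$ and

$$
\varphi=d^2\Delta(v/d)=\big(dU+4x\cdot\nabla v-4v\big)+8R^2v/d .
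$$

Off $\operatorname{supp}\nu$, the bracket is harmonic, so $\Delta\varphi=8R^2d^{-2}\varphi$. On $\operatorname{supp}\nu$, we have $\varphi=dU\ge0$ by (2.3). At a point of $\partial B_R$ where $v>0$, $\varphi$ tends to $+\infty$. At a point of $\partial B_R$ where $v=0$, also $\nabla v=0$, and $\liminf\varphi\ge0$. The minimum principle gives $\varphi\ge0$. Now divide by $d$ and let $R\to\infty$. $\square$

For a unit vector $e$, $c\in\mathbb R$ and $k\ge0$, define

$$
\rho(x)=x\cdot e-c,\qquad Y=\rho\,(U+k)-2\partial_ev. \tag{3.1}
$$

Then $\Delta Y=\rho\nu$, and $\rho Y\ge0$ on $\operatorname{supp}\nu$. Consequently, both the positive and the negative part of $Y$ are subharmonic.

A critical zero of $Y$ would produce four nodal domains and thereby force nearly quadratic growth. We show that this growth would persist up to the original scale, where it contradicts (2.10).

**Proposition 3.4.** *Let $O$ be a component of $\mathbb R^2\setminus\operatorname{supp}\nu$. If $Y(x_0)=0$ and $\nabla Y(x_0)=0$ for some $x_0\in O$, then $Y\equiv0$ in $O$.*

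*Proof.* Suppose that $Y\not\equiv0$ in $O$. Define $Y_j$ by (3.1) with $w_j-\zeta_j$ in place of $v$. Then $Y_j$ is continuous, $\Delta Y_j=\rho\mu_j$ in $B_{R_j}$, and $Y_j\to Y$ in $W^{1,1}_{\rm loc}$. Let $\delta\in(0,1)$ be a constant to be fixed below. Throughout, $j$ is large depending on $\delta$.

*Step 1: subharmonicity and upper bounds.* Let $1\le R\le R_j$. By (2.3) and (2.9),

$$
|Y_j-\rho(\Delta w_j+k)|\le\delta R^{1+s},\qquad\Delta w_j+k\ge0\qquad\text{on }\operatorname{supp}\mu_j\cap B_R .
$$

So $\pm\rho>0$ at all points of $\operatorname{supp}\mu_j$ in the open set $\{\pm Y_j>\delta R^{1+s}\}\cap B_R$, and $\pm Y_j$ is subharmonic on this set. Hence, if $E$ is any union of its components,

$$
(\pm Y_j-\delta R^{1+s})\mathbf 1_E\quad\text{is continuous and subharmonic in }B_R. \tag{3.2}
$$

The mean value inequality in $B_{2R}$ and (2.8) now give

$$
\max_{\overline B_R}|Y_j|\le C_1R^{2+2\tau}\qquad(1\le R\le R_j/2), \tag{3.3}
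$$

with $C_1$ independent of $j$ and $\delta$. From (2.9) and (2.10), we also have

$$
\sup_{B_{R_j}}|Y_j|\le CR_j^{1+s}. \tag{3.4}
$$

*Step 2: a cross.* The harmonic function $Y$ vanishes at $x_0$ to finite order at least two. So there are four short segments $\sigma_1,\dots,\sigma_4$, leaving $x_0$ in cyclic order, on which $(-1)^lY\ge0$. Their outer endpoints $q_l$ satisfy $(-1)^lY(q_l)\ge2m_0$ for some $m_0>0$. Fix $t_0\ge1$ such that the segments lie in $B_{t_0}$.

By Fubini's theorem, along a subsequence, $Y_j\to Y$ in $W^{1,1}$, and hence uniformly, on almost every small translate of these segments. Replacing them by a sufficiently small such translate, we obtain

$$
(-1)^lY_j\ge-\delta\ \text{ on }\sigma_l,\qquad(-1)^lY_j(q_l)\ge m_0. \tag{3.5}
$$

*Step 3: growth.* Fix $L\ge2$ with $c_*L^\tau\ge16$. Put $t_i=L^it_0$ and $c_1=m_0^4t_0^{-8}C_1^{-3}$. These constants do not depend on $\delta$, which we now choose such that $\delta<m_0$ and $\delta(2L)^2\le c_1/2$.

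We claim that, whenever $2t_i\le R_j$, there are points $q_l^i\in\overline B_{t_i}$, joined to $q_l$ by paths in $B_{2t_i}\cap\{(-1)^lY_j>\delta\}$, such that

$$
\prod_{l=1}^4|Y_j(q_l^i)|\ge m_0^4(t_i/t_0)^{8-\tau}. \tag{3.6}
$$

Estimating three of the factors by (3.3), we see that (3.6) implies

$$
|Y_j(q_l^i)|\ge c_1t_i^{2-7\tau}=c_1t_i^{1+s+\tau}\qquad(l=1,\dots,4). \tag{3.7}
$$

For $i=0$, take $q_l^0=q_l$. Assume that the claim holds for $i$ and that $R:=2t_{i+1}\le R_j$. Put $b=\delta R^{1+s}$. By (3.7), $|Y_j(q_l^i)|\ge2b$. Let $E_l$ be the component of $\{(-1)^lY_j>b\}\cap B_R$ containing $q_l^i$.

These four components are distinct. Indeed, suppose $E_1=E_3$. Then $\sigma_1$, $\sigma_3$, the paths to $q_1^i$ and $q_3^i$, and a path in $E_1$ form a closed curve $\Gamma\subset B_R$ on which $Y_j\le\delta$. The segments $\sigma_2$, $\sigma_4$ and their paths form a curve from $q_2^i$ to $q_4^i$. By (3.5), this curve meets $\Gamma$ only at the center of the cross, where it passes from one side of $\Gamma$ to the other. So the winding numbers of $\Gamma$ about $q_2^i$ and $q_4^i$ differ, and one of these points lies in a bounded component of $\mathbb R^2\setminus\Gamma$. By (3.2) and the maximum principle, $Y_j\le b$ at that point, a contradiction. The case $E_2=E_4$ is symmetric.

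Apply (F4) to the functions $(|Y_j|-b)\mathbf 1_{E_l}$ with the radii $t_i$ and $t_{i+1}$. This gives points $q_l^{i+1}\in E_l\cap\overline B_{t_{i+1}}$ with

$$
\prod_l|Y_j(q_l^{i+1})|\ge\frac{c_*L^8}{16}\prod_l|Y_j(q_l^i)|\ge L^{8-\tau}\prod_l|Y_j(q_l^i)| .
$$

Extending the paths inside $E_l$ proves the claim.

The last index $i$ satisfies $t_i>R_j/(2L)$. For large $j$, (3.7) then contradicts (3.4). $\square$

### 3.3. Dimension of the limits

**Theorem 3.5.** *Every blow-up limit $\nu$ is one-dimensional.*

*Proof.* By Lemma 3.1 and Proposition 3.2, we may assume that $P_j\to P$ and that $\operatorname{supp}\nu$ is not contained in a line. By Lemma 3.3, in each component of $\mathbb R^2\setminus\operatorname{supp}\nu$ either $U\equiv0$ or $U>0$.

*Step 1: if $U>0$ in a component $O$ that is not a half-plane, then*

$$
U\,|(D^2v)^\circ|<\sqrt2\,|\nabla v|\,|\nabla U|\quad\text{in }O. \tag{3.8}
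$$

For $k\ge0$, consider the map

$$
S_k(x)=x-\frac{2\nabla v(x)}{U(x)+k},\qquad\text{for which}\qquad Y=(U+k)(e\cdot S_k-c).
$$

Suppose $\det DS_k(x_0)=0$ at some $x_0\in O$. Choose $e$ with $\nabla(e\cdot S_k)(x_0)=0$, and let $c=e\cdot S_k(x_0)$. Proposition 3.4 gives $Y\equiv0$ in $O$, that is,

$$
\Delta v-\frac2\rho\,\partial_ev=-k\le0\quad\text{in }O\cap\{\rho\ne0\}.
$$

If $\partial O$ had a point with $\rho\ne0$, a small disc in $O$ would touch $\partial O$ away from $\{\rho=0\}$. At the touching point $v=0$ and $\nabla v=0$, contrary to Hopf's lemma. Thus $\partial O\subset\{\rho=0\}$. As $\operatorname{supp}\nu$ is not contained in this line, $O$ is a half-plane, which we excluded.

So $\det DS_k$ never vanishes in $O$. Since it tends to $1$ as $k\to\infty$, we conclude that $\det DS_0>0$. Now

$$
DS_0=\frac2{U^2}\big(\nabla v\otimes\nabla U-U(D^2v)^\circ\big).
$$

A $2\times2$ matrix has positive determinant exactly when its conformal part is larger in norm than its anticonformal part. The matrix $(D^2v)^\circ$ is anticonformal, and both parts of $a\otimes b$ have norm $|a||b|/\sqrt2$. This proves (3.8).

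*Step 2: $U=0$ on $\operatorname{supp}\nu$.* Let $O$ be as in Step 1, and let $x\in O$ tend to $x_0\in\partial O$. With $d=\operatorname{dist}(x,\operatorname{supp}\nu)$, we have $|\nabla v(x)|\le Cd$. Since $U$ is continuous and harmonic in $B(x,d)$, we also have $|\nabla U(x)|=o(1/d)$. Now (3.8) and (2.3) give $U(x_0)=0$.

Suppose that $U>0$ in a disc centered on $\operatorname{supp}\nu$. Every component meeting this disc has a boundary point in it, and is therefore a half-plane. Moreover, $\operatorname{supp}\nu$ has no interior point in the disc, because $v$ vanishes on $\operatorname{supp}\nu$. So there are two complementary half-planes among the components, and $\operatorname{supp}\nu$ is a line. This was excluded.

It follows that $\nu=\Delta U=\sum_O\nu_O$, where $\nu_O$ is the Laplacian of the continuous subharmonic function $U\mathbf 1_O$. It suffices to show that each nonzero $\nu_O$ is one-dimensional. For half-planes, this follows by reflection. In the remaining case, $U$ has no critical points in $O$, by (3.8).

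*Step 3: the complement $F$ of $O$ in the Riemann sphere has countably many components.* A component not containing $\infty$ lies in a compact, relatively open subset $F_0\subset F\cap\mathbb R^2$. Choose a bounded open set $N\supset F_0$ with $\overline N\cap F=F_0$, and let $t=\min_{\partial N}U>0$. Then

$$
U:\{x\in N\setminus F_0:U(x)<t\}\to(0,t)
$$

is a proper submersion. Its domain is therefore the product of $(0,t)$ with finitely many circles. As $U\to0$, each of these annuli accumulates on a connected subset of $F_0$, and these subsets cover $\partial F_0$. Every component of $F_0$ meets $\partial F_0$, so there are only finitely many. Hence the bounded components of $F$ are relatively open, and so there are countably many.

*Step 4: comparison with harmonic measure.* Components of $F$ that are points carry no mass. Let $F_1$ be any other component, and let $D$ be the component of its complement in the sphere that contains $O$. Then $D$ is simply connected. Let $G$ be its Green function with a pole in $O$, extended by zero. Off the pole, $G$ is continuous and $\Delta G=\omega$ is the harmonic measure.

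Put $f=U\mathbf 1_O$ and $f_m=(f-mG)^+$. The functions $f_m$ are subharmonic and decrease to zero, so $\Delta f_m\to0$ vaguely. The function $f_m-f+mG$ is nonnegative and vanishes on $F_1$. By (F2),

$$
\nu_O\le\Delta f_m+m\omega\quad\text{on }F_1\cap\mathbb R^2 .
$$

Evaluating this on compact $\omega$-null sets and letting $m\to\infty$, we obtain $\nu_O|_{F_1}\ll\omega$. The assertion follows from (F3) and Step 3. $\square$

## 4. Dimension of the support

### 4.1. Hölder continuous targets

Theorem 3.5 implies that a heavy disc can be split into lighter ones.

**Lemma 4.1.** *Let $0<\beta<1$. There is $K_0$ such that, for every admissible $B=B(x,r)$ with $\mu(B)\ge K_0r^s$, there are finitely many admissible discs $B^i$, of radii $r^i\le r$, with the following properties. The discs $2B^i$ are disjoint and contained in $2B$, and*

$$
\sum_i\mu(B^i)^\beta\ge\mu(B)^\beta,\qquad\frac{\mu(B^i)}{(r^i)^s}\le\frac12\,\frac{\mu(B)}{r^s}. \tag{4.1}
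$$

*Proof.* Otherwise, there is a sequence of admissible discs satisfying (2.7), none of which can be split in this way. Let $\nu$ be a blow-up limit, and let $\kappa\in(0,\frac14)$. By Theorem 3.5, (1.1) and Lemma 2.2, for $\nu$-almost every $x\in\overline B_1\cap\operatorname{supp}\nu$ there is $t<\kappa$ satisfying (2.6) and

$$
\nu(B(x,t))>4t^\gamma,\qquad\nu(B(x,2t))\le t^s/4. \tag{4.2}
$$

The Vitali covering lemma gives disjoint discs $B(x^i,3t^i)$ of this kind such that the discs $B(x^i,15t^i)$ cover almost all of $\overline B_1$. By (2.6), $\sum_i\nu(B(x^i,t^i))\ge30^{-\gamma}$. Each term is at most $\kappa^s$, so

$$
\sum_i\nu(B(x^i,t^i))^\beta\ge30^{-\gamma}\kappa^{-s(1-\beta)} .
$$

Fix $\kappa$ such that the right-hand side exceeds $1$, and keep finitely many discs for which the sum still exceeds $1$.

Choose $x_j^i\in\operatorname{supp}\mu_j$ with $x_j^i\to x^i$. For large $j$, the discs $B(x_j^i,t^i)$ have disjoint doubles inside $B_2$. By vague convergence, they satisfy the rescaled forms of (4.1) and (2.5).

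It remains to check (2.4). If it failed along a sequence of radii in $[t^i,1]$, passing to the limit would contradict (2.6), because $2^\gamma<4$. For $R\ge1$, (4.2) gives

$$
\mu_j(B(x_j^i,R))\le\mu_j(B_{3R})\le16R^\gamma\le4(R/t^i)^\gamma\mu_j(B(x_j^i,t^i)).
$$

Scaling back gives a splitting of the $j$th disc, a contradiction. $\square$

**Theorem 4.2.** *Let $n=2$ and $0<s<1$. Let $z\in L^2(\Omega)$ be locally of class $C^{0,s}$ in an open set $V\subset\Omega$. If $V$ meets the support of the solution $u^*$ of ($\mathcal P$), then*

$$
\dim_P(V\cap\operatorname{supp}u^*)\ge s .
$$

*Proof.* Take any $x_*\in V\cap\operatorname{supp}u^*$ and any sufficiently small $r_*$ as in Section 2.1. We first show that $E=\operatorname{supp}u^*\cap B(x_*,2r_*)$ satisfies $\overline{\dim}_ME\ge s$. Suppose instead that $\overline{\dim}_ME<d<s\beta$ for some $\beta<1$.

By the second relation in (1.1) and Lemmas 2.1 and 2.2, $\mu$-almost every point of $B(x_*,r_*)$ is the center of arbitrarily small admissible discs. The covering argument above shows that, for each $\kappa>0$, there are finitely many admissible discs with radii below $\kappa$, disjoint doubles, and total mass at least $c_0$. Here $c_0>0$ is independent of $\kappa$. In particular, $\sum\mu(B)^\beta\ge c_0^\beta$.

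Apply Lemma 4.1 repeatedly to every disc with $\mu(B)\ge K_0r^s$. The ratio $\mu(B)/r^s$ is at least halved in each generation, so the process ends. We obtain disjoint discs $B^i$, centered in $E$ and of radii $r^i<\kappa$, with

$$
c_0^\beta\le\sum_i\mu(B^i)^\beta\le K_0^\beta\sum_i(r^i)^{s\beta}.
$$

At most $C2^{ld}$ of them have radius in $(2^{-l-1},2^{-l}]$. So the last sum is at most $C\kappa^{s\beta-d}$, which is a contradiction for small $\kappa$.

Thus every nonempty relatively open subset of the locally compact set $V\cap\operatorname{supp}u^*$ has upper Minkowski dimension at least $s$. By Baire's theorem, every countable cover by compact sets has a member containing such a subset. $\square$

### 4.2. Random targets

Now let $n\in\{2,3\}$. Let $(\lambda_k,\varphi_k)$ be the Dirichlet eigenpairs of $-\Delta$, normalized in $L^2(\Omega)$, and let $\xi_k$ be independent standard normal variables. Given $z_0\in L^2(\Omega)$ and $H>0$, we consider

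$$
z=z_0+\sum_ka_k\xi_k\varphi_k,\qquad0<a_k=\lambda_k^{-(n+2H)/4+o(1)}\quad(k\to\infty). \tag{4.3}
$$

By Weyl's law, this defines a nondegenerate Gaussian measure on $L^2(\Omega)$. For $a_k=\sigma\lambda_k^{-(n+2H)/4}$, the series is the fractional Gaussian field with Hurst index $H$ and amplitude $\sigma>0$.

**Lemma 4.3.** *Let $\lambda\ge1$, $|b_k|\le1$, and $f=\sum_{\lambda_k\le\lambda}b_k\xi_k\varphi_k$. For $\varepsilon>0$ and $0<s<1$,*

$$
\big(\mathbb E\|f\|_\infty^2\big)^{1/2}\le C_\varepsilon\lambda^{n/4+\varepsilon},\qquad\mathbb E\|f\|_{C^{0,s}(\overline\Omega)}\le C_\varepsilon\lambda^{(n+2s)/4+\varepsilon}.
$$

*Proof.* The Dirichlet heat kernel is dominated by that of $\mathbb R^n$. Hence $\sum_{\lambda_k\le\lambda}\varphi_k(x)^2\le C\lambda^{n/2}$. Write $f=e^{\Delta/\lambda}\tilde f$. Then $\tilde f(x)$ is Gaussian with variance at most $C\lambda^{n/2}$, and $\|f\|_\infty\le C\lambda^{n/(2q)}\|\tilde f\|_{L^q}$. Taking $q$th moments with $q$ large proves the first bound.

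Since $\Omega$ satisfies a uniform exterior ball condition, barriers and interior estimates give $\|\nabla f\|_\infty\le C(\lambda^{1/2}\|f\|_\infty+\lambda^{-1/2}\|\Delta f\|_\infty)$. The second bound follows by applying the first to $f$ and $\lambda^{-1}\Delta f$ and interpolating. $\square$

Summation over dyadic blocks of eigenvalues shows that the series in (4.3) converges almost surely in $C^{0,s}(\overline\Omega)$ for every $s<\min(H,1)$.

**Theorem 4.4.** *Let $n\in\{2,3\}$, and let $z$ be given by (4.3). Almost surely, the active set $\Lambda=\{|p^*|=\alpha\}\supset\operatorname{supp}u^*$ satisfies*

$$
\overline{\dim}_M\Lambda\le n-2+H .
$$

*Proof.* Let $N(r)$ be the largest number of points of $\Lambda$ having distance at least $r$ from each other and from $\partial\Omega$. Since $p^*\in C(\overline\Omega)$ depends continuously on $z\in L^2(\Omega)$, $N(r)$ is upper semicontinuous in $z$.

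*Step 1: the derivative of the state.* The map $z\mapsto y^*$ is the identity minus a convex projection, so it is monotone and nonexpansive. Almost surely, it has a Gâteaux derivative $D$, with $\|D\|\le1$ and $\langle Dh,h\rangle\ge0$.

Let $x_1,\dots,x_N$ realize $N(r)$, and let $G_i=(-\Delta)^{-1}\delta_{x_i}\in L^2(\Omega)$. By (2.1), if $t\,p^*(x_i)\ge0$, then the target $z+tG_i$ has the optimal control $u^*+t\delta_{x_i}$, with the same $p^*$. Therefore $DG_i=G_i$. A contraction and its adjoint have the same fixed vectors. If $\Pi$ denotes the orthogonal projection onto $X=\operatorname{span}\{G_i\}$, it follows that

$$
\langle Dh,h\rangle\ge\|\Pi h\|_{L^2}^2\qquad(h\in L^2(\Omega)). \tag{4.4}
$$

*Step 2: frequency localization.* Let $f=\sum_ic_iG_i$. Test $-\Delta f$ with $\sum_ic_i\theta((\cdot-x_i)/r)$, where $\theta\in C_c^\infty(B_{1/2})$ and $\theta(0)=1$. This gives $\|f\|_{L^2}^2\ge C^{-1}r^{4-n}|c|^2$.

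Let $k_t$ be the Dirichlet heat kernel, and let $\lambda\ge r^{-2}$. The Gaussian bound on $k_t$ and the separation of the points give

$$
\sum_{\lambda_k>\lambda}\langle f,\varphi_k\rangle^2\le C\int_0^{1/\lambda}t\sum_{i,l}c_ic_lk_t(x_i,x_l)\,dt\le C|c|^2\int_0^{1/\lambda}t^{1-n/2}\,dt\le C\lambda^{n/2-2}|c|^2 .
$$

Take $\lambda=C_2r^{-2}$ with $C_2$ large. Then every $f\in X$ has at least half of its squared norm in the modes $\lambda_k\le\lambda$. Summing over an orthonormal basis of $X$ and using (4.4), we obtain

$$
\frac{N(r)}2\le\sum_{\lambda_k\le\lambda}\|\Pi\varphi_k\|_{L^2}^2\le\sum_{\lambda_k\le\lambda}\langle D\varphi_k,\varphi_k\rangle. \tag{4.5}
$$

*Step 3: integration by parts.* The function $\xi_k\mapsto\langle y^*,\varphi_k\rangle=\lambda_k^{-1}\int\varphi_k\,du^*$ is Lipschitz with derivative $a_k\langle D\varphi_k,\varphi_k\rangle$. Gaussian integration by parts in (4.5) yields

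$$
\mathbb EN(r)\le2\,\mathbb E\int_\Omega Z\,du^*,\qquad Z=\sum_{\lambda_k\le\lambda}\frac{\xi_k}{a_k\lambda_k}\varphi_k .
$$

Since $\alpha\|u^*\|_{\mathcal M}\le\frac12\|z\|_{L^2}^2$, the norm of $u^*$ has a finite second moment. Lemma 4.3, applied to dyadic blocks, gives $(\mathbb E\|Z\|_\infty^2)^{1/2}\le C_\varepsilon\lambda^{(n-2+H+\varepsilon)/2}$. Hence

$$
\mathbb EN(r)\le C_\varepsilon r^{-(n-2+H+\varepsilon)} .
$$

Since $\Lambda$ is a compact subset of $\Omega$, Markov's inequality and the Borel–Cantelli lemma along $r=2^{-l}$ finish the proof. $\square$

In the plane, the two bounds agree.

**Theorem 4.5.** *Let $n=2$ and $0<H<1$. The following assertion holds*

1. *almost surely for the targets (4.3) with $z_0\in C^{0,H}(\overline\Omega)$, and*
2. *for almost every $z\in C^{0,H}(\overline\Omega)$.*

*Either $u^*=0$, or $\operatorname{supp}u^*$ is a Cantor set and*

$$
\dim_P(V\cap\operatorname{supp}u^*)=\overline{\dim}_M(V\cap\operatorname{supp}u^*)=H
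$$

*for every open set $V$ that meets it.*

*Proof.* In case 1, almost surely $z\in C^{0,s}(\overline\Omega)$ for all $s<H$. Theorems 4.2 and 4.4 then give the dimensions. The support is compact. It is totally disconnected because its dimension is less than one, and it has no isolated points by Lemma 2.1.

For case 2, let $f_l$ be the sum of $\lambda_k^{-(1+H)/2}\xi_k\varphi_k$ over $2^{l-1}<\lambda_k\le2^l$, where $f_0$ collects all $\lambda_k\le1$. By Lemma 4.3, $m_l=\mathbb E\|f_l\|_{C^{0,H}}\le C_\varepsilon2^{\varepsilon l}$ for every $\varepsilon>0$. The series

$$
\sum_{l\ge0}\frac{f_l}{(1+l)^2(1+m_l)}
$$

therefore has coefficients as in (4.3). It converges almost surely in a separable subspace of $C^{0,H}(\overline\Omega)$, so its law is a Radon measure. By Theorem 4.4, this law gives full measure to every translate of the Borel set $\{z:\overline{\dim}_M\Lambda\le H\}$. On this set, we conclude as before. $\square$

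By (2.1), the alternative $u^*=0$ occurs exactly when $\alpha\ge\|(-\Delta)^{-1}z\|_\infty$. Below this threshold, the almost sure dimension depends neither on the control cost nor on the amplitude of the random field.

## 5. Examples

The first example shows that additional smoothness of the target does not raise the lower bound above one.

**Example 5.1.** Let $\Omega=B_1\subset\mathbb R^2$, $z=1$ and $0<a<1$. Put $y=\min(1,\log|x|/\log a)$, so that $u=-\Delta y$ is a positive measure on $\partial B_a$. The function $p=(-\Delta)^{-1}(z-y)$ is radial, nonincreasing, and equal to a positive constant $\alpha$ on $\overline B_a$. By (2.1), $u$ is optimal for this $\alpha$.

The second example shows that the packing dimension in Theorem 4.2 cannot be replaced by the Hausdorff dimension.

**Proposition 5.2.** *Let $n=2$ and $0<s<1$. There is $z\in C^{0,s}(\overline\Omega)$ such that $u^*\ne0$ and $\dim_H\operatorname{supp}u^*=0$.*

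*Proof.* Multiplying $(z,\alpha)$ by a positive constant multiplies $u^*$ by the same constant. So it suffices to find such a target for some $\alpha$.

*Step 1: the support.* We may assume that $\Omega$ contains a closed segment $E_1$ of the $x_1$-axis. Suppose that $E_k$ is a finite union of intervals. Let $\mu_k$ be its equilibrium measure and $g_k$ its Green function with pole at infinity.

At both ends of each interval, keep a piece so short that the lengths of all these pieces, raised to the power $1/k$, sum to at most $1/k$. On the rest of $E_k$, the density of $\mu_k$ is bounded. Divide the rest into cells of length between $r$ and $2r$, and keep the central interval of length $r^{2k}$ in each cell. This defines $E_{k+1}$.

Move the mass of each cell uniformly onto its central interval. At a point of the axis, a cell at distance $d\ge r$ changes the logarithmic potential by at most $C_kr^2/d$, and each closer cell by at most $C_kr|\log r|$. The total change is at most $C_kr|\log r|$. By the maximum principle,

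$$
0\le g_{k+1}-g_k\le C_kr|\log r| .
$$

Choose $r=r_k$ decreasing in $k$ and so small that the right-hand side is at most $2^{-k}(r_k/4)^s$. We also require that the lengths of the central intervals, raised to the power $1/k$, sum to at most $1/k$.

Then $E=\bigcap_kE_k$ has Hausdorff dimension zero. The $g_k$ converge uniformly to a continuous function $g\ge0$ vanishing on $E$. Up to a constant, $g=\frac1{4\pi}\int\log|\cdot-\eta|\,d\mu(\eta)$ for a nonzero measure $\mu\ge0$ on $E$. A gap created at step $k$ has length at least $r_k/4$. Hence $g\le|I|^s$ on every bounded gap $I$ of $E$.

*Step 2: the obstacle on the axis.* On a gap $I$, the function $g$ is concave. Let $m=\int_Ig\le|I|^{1+s}$, and let $\bar t$ be the barycenter of $g|_I$, which lies in the middle third of $I$. The solution of $h''=g-m\delta_{\bar t}$ with zero Cauchy data at the left endpoint also has zero Cauchy data at the right endpoint. It is nonnegative, and by the concavity of $g$ it is at least $cm|I|$ within distance $|I|/6$ of $\bar t$.

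Replace $m\delta_{\bar t}$ by a symmetric smooth bump $b_I$ of mass $m$ and width $c'|I|$, with $c'$ a small absolute constant. This preserves nonnegativity and the Cauchy data, and $\|b_I\|_{C^{0,s}}\le C$. We obtain $h\in C^2(\mathbb R)$ with

$$
h\ge0,\qquad h=0\ \text{ on }E,\qquad h''-g=-\sum_Ib_I\in C^{0,s}(\mathbb R).
$$

*Step 3: the target.* The function $\Phi*\mu$ is of class $C^2$ and even in $x_2$. Its second derivative along the axis is $g$ plus a constant. Hence $\psi_1=h-(\Phi*\mu)(\cdot,0)$ is of class $C^{2,s}$. For large $C$, the function

$$
w=\Phi*\mu+\psi_1(x_1)+Cx_2^2
$$

is nonnegative in $\Omega$ and vanishes on $E$.

Take $\alpha>\sup_\Omega w$ and a cutoff $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$ and $\theta=1$ near $E$. Set

$$
p=\theta(\alpha-w),\qquad y=(-\Delta)^{-1}\mu,\qquad z=y-\Delta p .
$$

Then (2.1) holds with $u^*=\mu$. Near $E$, the function $z-\psi_1''$ is harmonic. Away from $E$, $y$ is Lipschitz and $p$ is of class $C^{2,s}$. Thus $z\in C^{0,s}(\overline\Omega)$. $\square$

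## 6. Conclusion

For the Poisson equation in the plane, the smoothness of the target limits the sparsity of the optimal control. A Hölder exponent $s\in(0,1)$ forces a nonzero control to have a support of packing dimension at least $s$, and almost every target with this exponent and a nonzero control attains the bound.

Two questions are not settled here. In three dimensions we have only the upper bound, since the proof of Proposition 3.4 uses the topology of the plane. We have also not determined the Hausdorff dimension for random targets. By Proposition 5.2, a lower bound for it would have to use more than their Hölder regularity.

## References

[1] G. Aleksanyan, Regularity of the free boundary in the biharmonic obstacle problem. *Calc. Var. Partial Differ. Equ.* **58** (2019), arXiv:1603.06819.

[2] H. Brezis and A.C. Ponce, Kato's inequality when $\Delta u$ is a measure. *C. R. Math. Acad. Sci. Paris* **338** (2004) 599–604.

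[3] L.A. Caffarelli and A. Friedman, The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **6** (1979) 151–184.

[4] E. Casas, C. Clason and K. Kunisch, Approximation of elliptic control problems in measure spaces with sparse solutions. *SIAM J. Control Optim.* **50** (2012) 1735–1752.

[5] C. Clason and K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces. *ESAIM: COCV* **17** (2011) 243–266.

[6] P. Duren, *Harmonic mappings in the plane*. Cambridge University Press (2004).

[7] J. Frehse, On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* **9** (1973) 91–103.

[8] J.B. Garnett and D.E. Marshall, *Harmonic measure*. Cambridge University Press (2005).

[9] W.K. Hayman, *Subharmonic functions*, Vol. 2. Academic Press (1989).

[10] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** (1992) 217–238.

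[11] N.G. Makarov, On the distortion of boundary sets under conformal mappings. *Proc. London Math. Soc.* **51** (1985) 369–384.

[12] P. Mattila, *Geometry of sets and measures in Euclidean spaces*. Cambridge University Press (1995).

[13] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** (2000) 1083–1104.

[14] G. Molchan, The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. *J. Stat. Phys.* **167** (2017) 1546–1554.

[15] R.R. Phelps, Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* **77** (1978) 523–531.

[16] K. Pieper and B. Vexler, A priori error analysis for discretization of sparse elliptic optimal control problems in measure space. *SIAM J. Control Optim.* **51** (2013) 2788–2808.

[17] C. Poon and G. Peyré, Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577 (2019).

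[18] T. Ransford, *Potential theory in the complex plane*. Cambridge University Press (1995).

[19] Ya.G. Sinai, Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.* **148** (1992) 601–621.

[20] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* **44** (2009) 159–181.
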